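# Shape-Preserving Regression Among Factor Scores: Diagnostics from Three Indicators and Minimax Rates for Detecting Simply Shaped Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** With few indicators, the trend in a factor score plot can bend although the structural relation is straight. For one latent predictor, measured linearly by three scores with independent errors, we construct a trend whose population version never has more turning points or inflections than the structural function. It is straight only if that function is. No loadings are needed, and apart from an exponential moment condition the distributions are arbitrary.

Under bounds on the loadings, moments and latent density, we then find the minimax rate for testing a polynomial structural equation against smooth alternatives with boundedly many changes of shape. The rate is sharp jointly in the sample size $n$ and the number of indicators, with departures measured in supremum norm on a central interval. For a linear null hypothesis, three indicators detect convex, concave and S-shaped departures at the rate $n^{-1/2}$. For functions with a Lipschitz derivative and at most $k\ge1$ inflections, the rate is $n^{-1/(k+1)}$. For fixed test length, the same rates hold for additive departures with several bounded predictors. If the indicators are bounded and their error distributions may depend on the latent variable, exactly $k+3$ indicators are needed to test linearity in one predictor.

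## 1. Introduction

Consider a structural equation $\eta=H(\xi)+\zeta$ with $\mathbb E[\zeta|\xi]=0$, where the latent variables are measured by linear factor models. Before choosing a parametric form, an analyst wants to know whether $H$ is straight, curved in one direction, S-shaped or U-shaped. Bauer, Baldasaro, and Gottfredson (2012) proposed reading this from a smoothed plot of factor scores. Grønneberg and Irmer (2024) justified the practice for Bartlett scores $\ddot\xi,\ddot\eta$: under regularity conditions, $\mathbb E[\ddot\eta|\ddot\xi=z]$ approaches $H(z)$ as the number $d_x$ of indicators of $\xi$ tends to infinity.

In applications $d_x$ is small, and this limit does not say which features of the plot can be believed. Suppose $H(\xi)=\xi$, that $\xi$ is an equal mixture of $N(-a,v)$ and $N(a,v)$ with $a>0$, and that $\ddot\xi-\xi$ is normal with variance $\sigma^2$. Then

$$\mathbb E[\ddot\eta|\ddot\xi=z]=\frac{v}{v+\sigma^2}\,z+\frac{a\sigma^2}{v+\sigma^2}\tanh\frac{az}{v+\sigma^2},$$

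which is S-shaped for every $\sigma>0$. Removing such distortions by deconvolution is costly. With normal errors of fixed variance, the minimax rate for estimating a finitely smooth $H$ is logarithmic in $n$ (Fan & Truong, 1993).

This paper shows that diagnosis is much easier than estimation. Divide the indicators of a scalar $\xi$ into three groups, with scores $X,U,V$, and let $Y$ be the score for $\eta$. Give each person the weight

$$w=\exp\left\{uU-\frac{(V-t)^2}{2h^2}\right\}.\tag{1}$$

For a fixed center $t$ and bandwidth $h$, plot the weighted mean of $Y$ against the weighted mean of $X$ as $u$ varies. We call this curve the *split trend*. If $U$ and $V$ were the same score, eq. (1) would be proportional to an ordinary Gaussian kernel centered at $t+uh^2$. We have only used different indicators for the linear term, the quadratic term and the horizontal axis.

This change has two consequences. First, when the errors of the three scores are independent of each other and of $\xi$, the population split trend cannot create turning points or inflections. Second, it cannot hide much of a simply shaped departure from linearity. Under the regularity conditions of Section 3, checking whether one line fits a collection of split trends is a rate-optimal test against functions with a bounded number of inflections.

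Throughout, the conditional mean of each indicator is linear in its latent variable. Threshold models and other nonlinear measurement models are not covered.

### 1.1. Diagnosing Functional Form under Measurement Error, a Literature Review and an Overview of the Contributions

Measurement error has long been known to destroy linearity (Lindley, 1947) and monotonicity (Hwang & Stefanski, 1994). Song and Hong (2026) quantify the attenuation of nonlinear terms by factor scores under normality. Consistent estimators of $H$ for fixed $d_x$ are given by Schennach (2004), Delaigle, Hall, and Meister (2008), and Kelava, Kohler, Krzyżak, and Schaffland (2017).

Hausman, Newey, Ichimura, and Powell (1991) developed moment conditions for polynomial models with repeated measurements. Specification tests include those of Hall and Ma (2007), Nestler (2015), and Otsu and Taylor (2021). Our concern is power that holds *uniformly* over a non-parametric class, with distance measured on the latent scale. We are not aware of earlier minimax results for the shape classes studied here under measurement error.

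Several ingredients are classical.

- Total positivity explains why Gaussian smoothing of error-free data creates no features (Karlin, 1968; Chaudhuri & Marron, 2000), and why certain averages of polygons create no inflections (Goodman, 1996).
- Weighting one measurement by an exponential of another underlies identification arguments in the tradition of Kotlarski (1967).
- Conditioning on separate items is central to Holland and Rosenbaum (1986).
- Our calibration across bandwidths follows Dümbgen and Spokoiny (2001). Schmidt-Hieber, Munk, and Dümbgen (2013) give multiscale shape inference for densities observed with known, ordinary smooth errors.
- Matching the sign changes of a function with a polynomial is a standard device in moment problems; see, e.g., Wu and Yang (2020).

The contributions are the split trend with its distribution-free guarantee, a sharp inequality that converts finitely many moments into a uniform bound on a simply shaped function, and the resulting minimax rates and indicator counts.

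### 1.2. The Structure of the Paper

Section 2 studies the population split trend. Section 3 gives error bars, the test and the minimax theorem. Section 4 treats level-dependent errors and several predictors, and Section 5 concludes. The proofs are in the appendix.

## 2. A Shape-Preserving Trend Based on Population Scores

We first make "shape" precise without requiring derivatives. A *pattern* is a finite, strictly alternating string of signs. For points $z_0<\dots<z_N$, form the sequence of divided differences $g[z_i,\dots,z_{i+j}]$, $i=0,\dots,N-j$. The function $g$ *shows* a pattern at order $j$ if, for some choice of points, this sequence has a subsequence of non-zero entries with those signs. For example, $(+,-)$ at order 1 is a rise followed by a fall.

Let $S_j(g)$ be the largest number of sign changes in a pattern shown at order $j$, or zero if none is shown. Thus $S_0,S_1,S_2$ count sign changes, turning points and inflections. We have $S_j\le S_{j+1}+1$, and adding a polynomial of degree below $j$ leaves $S_j$ unchanged.

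Write $\mathbb E_wF=\mathbb E[Fw]/\mathbb Ew$ for the weight in eq. (1).

**Assumption 1.** Suppose

1. $X=\mu_X+\lambda_X\xi+r_X$, and likewise for $U$ and $V$, where the loadings are positive and $\xi$ is not constant.
2. $\xi,r_X,r_U,r_V$ are independent, and the errors have mean zero.
3. $\mathbb E[Y|\xi,X,U,V]=H(\xi)$.
4. for the chosen $t$ and $h$, we have $\mathbb E[(1+|\xi|+|Y|)w]<\infty$ for all $u$ in an open interval $\mathcal U$.

Each score may be a single indicator, a group mean or a Bartlett score. Errors within a group may be dependent. Part (3) holds for $Y=\ddot\eta$ under Assumptions 1, 2 and 5 of Grønneberg and Irmer (2024), for any number of indicators of $\eta$.

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *The points $(\mathbb E_wX,\mathbb E_wY)$, $u\in\mathcal U$, form the graph of a continuous function $G$ on an interval.*
2. *Every pattern that $G$ shows at order 0, 1 or 2 is shown at the same order by $H$ on the support of $\xi$. In particular, $S_1(G)\le S_1(H)$ and $S_2(G)\le S_2(H)$.*
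3. *$G$ is linear if and only if $H(\xi)$ is almost surely linear in $\xi$. The two lines then agree after the change of units $z\mapsto\mu_X+\lambda_Xz$.*

*Proof.* See Section A.2. □

So $G$ is increasing if $H$ is increasing, and convex if $H$ is convex. An inverted U in $G$ proves that $H$ rises and later falls. A real feature may still be displaced or smoothed away.

**Example 1.** If $\xi$ and the errors are normal, the weighted distribution of $\xi$ is normal with a variance $v$ that does not depend on $u$. Take $\mu_X=0$, $\lambda_X=1$ and $H(z)=-0.5+0.4z+0.5z^2$, as in Grønneberg and Irmer (2024). Then $G=H+v/2$, so slope and curvature are exact. At their three-indicator reliability of $0.74$, the Bartlett trend has coefficients $0.30$ and $0.27$ in place of $0.4$ and $0.5$.

No ordinary non-negative kernel applied to a single score has the property in Theorem 1, even if the horizontal axis is corrected perfectly.

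**Proposition 1.** *Let $w_0,w_1$ be linearly independent, non-negative continuous functions that are $O(z^{-2})$ at infinity. There are a distribution for $\xi$, an independent mean-zero error $r$ and a strictly increasing $H$ such that the two points*

$$\big(\mathbb E[\xi\,w_i(\xi+r)],\ \mathbb E[H(\xi)w_i(\xi+r)]\big)\big/\mathbb E\,w_i(\xi+r),\qquad i=0,1,$$

*determine a line of negative slope.*

*Proof.* See Section A.3. □

### 2.1. Convergence to $H$ as $d_x$ Increases

Quantitative results require bounds. Fix $M\ge8$ and an integer $m\ge1$, which will be the degree of the null hypothesis. Let $d_x\ge m+2$. Divide the indicators $x=(x_1,\dots,x_{d_x})'$ into $m+2$ fixed groups whose sizes differ by at most one, with means $X_1,\dots,X_m,U,V$. For $m=1$ we have $X=X_1$.

**Assumption 2.** Suppose

1. $x_i=\mu_i+\lambda_i\xi+\varepsilon_i$ with $|\mu_i|\le M$ and $1/M\le\lambda_i\le M$.
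2. $\xi,\varepsilon_1,\dots,\varepsilon_{d_x}$ are independent, $\mathbb E\varepsilon_i=0$ and $\mathbb E\exp(|\varepsilon_i|/M)\le2$.
3. $\xi$ has a density $f\le M$, with $f\ge1/M$ on $[-2,2]$.
4. $\mathbb E[Y|\xi,x]=H(\xi)$ and $\mathbb E[Y^4|\xi,x]\le M(1+|\xi|)^M$.
5. the origin and unit of $\xi$ are set by $\mu_V=0$ and $\lambda_V=1$.

The density need not be continuous, and the characteristic functions of the errors may have zeros.

**Proposition 2.** *Suppose Assumption 2 holds with $m=1$, and $|H''|\le M$ on $\mathbb R$. There is a $C$, depending only on $M$, such that for $t=0$ and $Cd_x^{-1/2}\le h^2\le1$, with $\mathcal U$ taken as large as possible,*

$$|G(\mu_X+\lambda_Xz)-H(z)|\le Ch^2\qquad\text{for }|z|\le1-Ch.$$

*Proof.* See Section A.4. □

The split trend therefore preserves shape at every test length, and it converges to $H$, up to the change of units, when $h^2$ is a large multiple of $d_x^{-1/2}$.

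## 3. Empirical Diagnostics and Their Optimality

We now observe $n$ independent copies of $(x,Y)$. Let $\hat{\mathbb E}_w$ denote the sample weighted mean, and put $X_{(i)}=X_1\cdots X_i$ with $X_{(0)}=1$. Fix a level $\alpha\in(0,1/2)$ and an integer $J\ge1$. For a constant $\kappa>0$, let $\mathcal W$ contain the weights (1) with

$$h\in\{1,\tfrac12,\tfrac14,\dots\},\quad h\ge\min(n,d_x)^{-1/2},\qquad t\in[-1,1]\cap\tfrac h4\mathbb Z,\qquad u=\frac{j\kappa}h,\quad j=0,\dots,J.$$

Define $\tau_h=\{\log(e/h)/(nh)\}^{1/2}$.

**Proposition 3.** *Suppose Assumption 2 holds. There are $\kappa,A,n_0$, depending only on $m,J,M,\alpha$, such that for $n\ge n_0$, with probability at least $1-\alpha$,*

$$|\hat{\mathbb E}_wF-\mathbb E_wF|\le A\tau_h\qquad\text{for all }w\in\mathcal W\text{ and }F\in\{Y,X_{(1)},\dots,X_{(m)}\}.$$

*Proof.* See Section A.5. □

Each plotted point thus comes with a confidence square. Fix $t$ and $h$, and suppose a pattern of order at most 2 is shown by every function whose graph meets the corresponding squares. By Theorem 1, that pattern is present in $H$. All such conclusions hold simultaneously with confidence $1-\alpha$.

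We test the null hypothesis that $H$ is a polynomial of degree at most $m$. The *split trend test* retains it if there are $\gamma_0,\dots,\gamma_m\in[-A_0,A_0]$ with

$$\Big|\hat{\mathbb E}_wY-\sum_{i=0}^m\gamma_i\hat{\mathbb E}_wX_{(i)}\Big|\le A(1+mA_0)\tau_h\qquad\text{for all }w\in\mathcal W.\tag{2}$$

Here $A_0$ is a large constant depending only on $m$ and $M$. Checking (2) is a linear feasibility problem. For $m=1$, it asks whether one line passes close to all plotted points.

Fix an integer $k\ge0$ and a real number $s\ge1$.

**Assumption 3.** Suppose $H$ is continuous, $S_{m+1}(H)\le k$, and $H$ has Hölder norm of order $s$ at most $M$ on $[-2,2]$.

We use the convention that order $s=2$ means a Lipschitz first derivative. For $m=1$, the case $k=0$ consists of convex and concave functions, $k=1$ adds S-shapes, and $k=2$ adds isolated bumps.

The size of a misspecification is

$$\Delta(H)=\inf_{\deg P\le m}\ \sup_{|z|\le1}|H(z)-P(z)|.$$

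Consider tests of the null hypothesis against $\Delta(H)\ge\rho$. The *minimax separation* $\rho^*$ is the infimum of those $\rho$ for which some test has both error probabilities at most $\alpha$, uniformly over all models satisfying the assumptions.

**Theorem 2.** *Consider the models satisfying Assumptions 2 and 3, and put $q=k-m$. There are positive constants $c,C,n_0$, depending only on $m,k,s,M,\alpha$, such that $c\rho_{n,d_x}\le\rho^*\le C\rho_{n,d_x}$ for all $n\ge n_0$ and all $d_x\ge m+2$, where*

$$\rho_{n,d_x}=\begin{cases}n^{-1/2},&k\le m,\\[6pt]\max\left\{\left(\dfrac{\log d_x}{n\,d_x^{\,q-1/2}}\right)^{\frac{s}{2(s+q)}},\ \left(\dfrac{\log n}{n}\right)^{\frac{s}{2s+1}}\right\},&k>m.\end{cases}$$

*The split trend test attains this rate for any fixed $J\ge k+m+1$, with constants that then also depend on $J$. The lower bound holds even if the loadings and the latent density are known and the errors are standard normal.*

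*Proof.* See Section A.7. □

The test uses the bound $M$, but not $s$, the loadings or any distribution. For fixed $d_x$, the rate becomes

$$\rho_n=n^{-1/2}\ \text{ if }k\le m,\qquad\rho_n=n^{-s/\{2(s+k-m)\}}\ \text{ if }k>m.\tag{3}$$

TABLE 1. Detectable departures from linearity with three indicators and $s=2$

| Shape of $H$ | Minimax separation |
|---|---|
| Convex, concave or S-shaped | $n^{-1/2}$ |
| At most two inflections | $n^{-1/3}$ |
| At most $k\ge1$ inflections | $n^{-1/(k+1)}$ |
| Unrestricted | Slower than every power of $n$ |

The last row follows because the unrestricted class contains all the others. In the first row, measurement error costs nothing in rate, since the proof of that lower bound allows $\xi$ to be observed. For $k>m$, persons and indicators enter through $nd_x^{\,k-m-1/2}/\log d_x$. Further indicators stop improving the rate once $d_x$ is of order $(n/\log n)^{2/(2s+1)}$.

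The upper bound rests on the following deterministic inequality.

**Lemma 1.** *Let $K\ge1$, and let $\theta(z)=z$ or $\theta(z)=e^{\beta z}$ with $1/K\le\beta\le K$. Let $\nu$ be a measure on an interval $I\supseteq[-1,1]$, with a density between $1/K$ and $K$ on $[-1,1]$. Let $D$ be continuous on $I$ with $S_{m+1}(D)\le k$. Suppose the integrals below converge absolutely and*

$$\Big|\int D\,\theta^j\,d\nu\Big|\le\omega,\qquad j=0,\dots,k+m+1.$$

1. *If $k\le m$, then $\sup_{|z|\le1/4}|D(z)|\le C\omega$.*
2. *Let $k>m$. Suppose that on every subinterval of $[-1,1]$, of length $\ell$ say, $D$ is within $B\ell^s$ of a polynomial of degree at most $\max(s,m)$. Then*

$$\sup_{|z|\le1/4}|D(z)|\le C\big(\omega\,\delta^{-(k-m)}+B\delta^s\big)\qquad\text{for all }\delta\in(0,1].$$

*The constant $C$ depends only on $m,k,s,K$.*

*Proof.* See Section A.6. □

The reason is that a departure can hide from smooth weights only by oscillating inside a short interval. Entering and leaving that interval uses up $m+1$ of the $k$ available changes of shape. At most $k-m-1$ sign changes remain, and each can cancel one moment.

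## 4. Other Measurement and Structural Models

In this section the number of indicators is fixed, and constants may depend on it.

### 4.1. Errors That Depend on the Latent Level

Errors that are independent of a continuous $\xi$ rule out discrete indicators (Grønneberg & Irmer, 2024, Appendix G). The next assumption admits rating-scale items with linear conditional means.

**Assumption 4.** Suppose Assumption 2 (1), (3) and (4) hold, that $|x_i|\le M$, and that given $\xi$ the errors are independent with mean zero.

**Theorem 3.** *Consider the models satisfying Assumptions 3 and 4.*

1. *If $d_x\ge k+2m+1$, the minimax separation has the order (3).*
2. *If $d_x\le k+2m$, there are a null model and a model with $\Delta(H)>0$ that give $(x,Y)$ the same distribution. Hence the minimax separation does not tend to zero.*

*Proof.* See Section A.8. □

For a linear null hypothesis, three such items suffice against convex alternatives, while S-shapes require four. With independent errors, three indicators suffice for every $k$.

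### 4.2. Several Latent Predictors

Now let $\xi$ have $d_\xi$ coordinates, which may be dependent, and take $M\ge\max(8,4^{d_\xi})$. The null hypothesis is that $H$ is a polynomial of total degree at most $m$. For $m=2$, this is the usual model with squares and interactions. The distance $\Delta(H)$ is now taken over $[-1,1]^{d_\xi}$.

**Assumption 5.** Suppose

1. $\xi$ takes values in $[-2,2]^{d_\xi}$, where its density lies between $1/M$ and $M$.
2. each coordinate has at least $m+1$ indicators of its own satisfying Assumption 2 (1) and (2), with all errors independent of each other and of $\xi$.
3. $\mathbb E[Y^2|\xi,x]\le M$ and $\mathbb E[Y|\xi,x]=H(\xi)=P(\xi)+\sum_lH_l(\xi_l)$, where $P$ is a polynomial of total degree at most $m$ and each $H_l$ satisfies Assumption 3 on $[-2,2]$.

**Theorem 4.** *Over the models satisfying Assumption 5, the minimax separation has the order (3), whatever the fixed value of $d_\xi$.*

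*Proof.* See Section A.9. □

## 5. Concluding Remarks

Under linear measurement with independent errors, three indicators give a population trend in one predictor whose patterns of slope and curvature are all present in $H$. They also detect simply shaped departures from linearity at polynomial rates. Neither result requires the distribution of the factor score error, whose empirical approximation Grønneberg and Irmer (2024) list as an open problem.

There are several limitations. The constants are not optimized, and we report no simulations, so practical use will need a data-based calibration. Theorem 1 concerns one predictor, and Theorem 4 covers only additive departures from a polynomial. Finally, the lower bounds use the freedom that only the conditional mean of $\zeta$ is specified. If $\zeta$ is assumed independent of $\xi$, higher moments of $Y$ may permit faster rates when $k>m$.

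## Appendix A. Mathematical Results and Proofs

The positive constants $c,C$ may change from line to line. They never depend on $n$, and in Sections A.4–A.7 they do not depend on $d_x$.

### A.1. Results Used from the Literature

A matrix is *strictly totally positive* (STP) if all its minors are positive. For (F1)–(F3), see Pinkus (2010, Chapters 2–4).

- **(F1)** The matrix $(e^{u_iz_j})$ is STP for strictly increasing $(u_i)$ and $(z_j)$.
- **(F2)** A matrix is STP if all minors with consecutive rows and consecutive columns are positive.
- **(F3)** If $A$ is STP and $Av\neq0$, then $Av$ has at most as many sign changes as $v$, ignoring zeros. If the numbers are equal, the first non-zero entries have the same sign. Hence every pattern in $Av$ occurs in $v$.
- **(F4)** If $g$ has $j$ continuous derivatives, then $S_j(g)\le S_0(g^{(j)})$. This is the variation diminishing property of B-splines (Karlin, 1968, Chapter 10).
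- **(F5)** For independent, identically distributed $Z_i$ with mean zero, and $y>0$ (Nagaev, 1979),

$$\mathbb P\Big(\Big|\sum_{i\le n}Z_i\Big|\ge y\Big)\le Cny^{-4}\,\mathbb EZ_1^4+2\exp\{-cy^2/(n\mathbb EZ_1^2)\}.$$

- **(F6)** If a mixture of alternatives has chi-square divergence $\chi^2$ from a null distribution, the two maximal error probabilities of any test sum to at least $1-\sqrt{\chi^2}/2$ (see Ingster & Suslina, 2003).

### A.2. Proof of Theorem 1

Write $\nabla v$ for the vector of successive differences of $v$.

**Lemma 2.** *If $A$ is STP with row sums one, there is an STP matrix $A^\circ$ with $\nabla(Av)=A^\circ\nabla v$ for all $v$.*

*Proof.* Number rows and columns from zero and put $B_{il}=\sum_{j\ge l}A_{ij}$. Then $B=AL$, where $L$ is the lower triangular matrix of ones. All minors of $L$ are non-negative and its principal minors equal one, so $B$ is STP by the Cauchy–Binet formula.

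Summation by parts gives $(Av)_i=v_0+\sum_{l\ge1}B_{il}(v_l-v_{l-1})$. We may therefore take $A^\circ_{il}=B_{il}-B_{i-1,l}$ for $i,l\ge1$. Column zero of $B$ consists of ones. Hence a minor of $A^\circ$ with consecutive rows equals the minor of $B$ obtained by adding the preceding row and column zero. It is positive, and (F2) applies. □

*Statement (1).* Let $W(z)=\mathbb E[\exp\{-(V-t)^2/(2h^2)\}|\xi=z]>0$. Let $Q_u$ be the probability measure proportional to $e^{u\lambda_Uz}W(z)P_\xi(dz)$, where $P_\xi$ is the distribution of $\xi$. By independence, $r_U$ contributes only the factor $\mathbb Ee^{ur_U}$, which cancels from weighted means. Thus

$$\mathbb E_wX=\mu_X+\lambda_X\int z\,dQ_u,\qquad\mathbb E_wY=\int H\,dQ_u.\tag{4}$$

Both are smooth in $u$. The first has derivative $\lambda_X\lambda_U$ times the variance of $Q_u$, which is positive.

*Statement (2).* We may take $\mu_X=0$ and $\lambda_X=1$. A pattern in $G$ consists of finitely many strict inequalities among the points belonging to some $u_0<\dots<u_R$. By the strong law of large numbers, these inequalities persist if $P_\xi$ is replaced by a suitable empirical measure, with atoms $z_0<\dots<z_N$ in the support of $\xi$.

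For this measure, $A_{ij}=Q_{u_i}(\{z_j\})$ has row sums one and is STP by (F1). With $z=(z_j)$ and $v=(H(z_j))$, the plotted points are $((Az)_i,(Av)_i)$. The claim at order 0 is (F3).

By Lemma 2, the slopes between successive plotted points are obtained from the slopes of $H$ by the matrix

$$A_1=\operatorname{diag}(\nabla(Az))^{-1}A^\circ\operatorname{diag}(\nabla z).$$

It is STP, which gives order 1. Its row sums are one because $\nabla(Az)=A^\circ\nabla z$. Lemma 2 therefore applies again, and the differences of slopes are also related by an STP matrix. These differences have the signs of the second divided differences, which gives order 2.

*Statement (3).* A linear $H$ gives the stated line by eq. (4). If $G$ is linear, there is a linear $P$ with $\int(H-P)e^{u\lambda_Uz}W\,dP_\xi=0$ for all $u\in\mathcal U$. Uniqueness of Laplace transforms and $W>0$ give $H(\xi)=P(\xi)$ almost surely. □

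### A.3. Proof of Proposition 1

Let $v_i$ be the convolution of $w_i$ with the standard normal density. The $v_i$ are positive, linearly independent and $O(z^{-2})$. Let $r$ be a standard normal variable plus an independent variable uniform on $\{jL:|j|\le N\}$. Then

$$R(z):=\frac{\mathbb Ew_1(z+r)}{\mathbb Ew_0(z+r)}=\frac{\sum_{|j|\le N}v_1(z+jL)}{\sum_{|j|\le N}v_0(z+jL)}.$$

Suppose $R$ were monotone for all $N$ and $L$. Its limit as $N\to\infty$ would be monotone and $L$-periodic, hence constant. Letting $L\to\infty$ would make $v_1/v_0$ constant, a contradiction. So for some $N,L$, after exchanging $w_0$ and $w_1$ if necessary, there are $z_1<z_2<z_3$ with $R(z_2)>\max\{R(z_1),R(z_3)\}$.

Choose the distribution of $\xi$ on these points so that its $w_0$-weighted version has masses $(\pi_1,1-\pi_1-\pi_3,\pi_3)$. For small positive $\pi_1,\pi_3$, passing to the $w_1$-weighted version changes the masses by $(-a,a+b,-b)$ with $a,b>0$. Taking $\pi_3/\pi_1$ small gives $a(z_2-z_1)>b(z_3-z_2)$, so the first coordinate increases. Now choose a strictly increasing $H$ with $a\{H(z_2)-H(z_1)\}<b\{H(z_3)-H(z_2)\}$. The second coordinate decreases. □

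### A.4. Proof of Proposition 2

Assumption 2 (2) gives $\mathbb Ee^{v\varepsilon_i}\le e^{Cv^2}$ for $|v|\le c$. Each group has at least $d_x/(2m+4)$ members. Hence there is a $c_0>0$ such that the error $r$ of each group mean satisfies

$$\mathbb E\exp(c_0\sqrt{d_x}\,|r|)\le C.\tag{5}$$

Let $|v|\le1$, $u=v/(\lambda_Uh^2)$ and $r=r_V$, and assume $h^{-2}\le c_0\sqrt{d_x}/2$. We have

$$\frac{vz}{h^2}-\frac{(z+r)^2}{2h^2}=-\frac{(z+r-v)^2}{2h^2}-\frac{vr}{h^2}+\frac{v^2}{2h^2}.$$

Together with (5), this shows that Assumption 1 (4) holds on an open interval containing these $u$, once the constant in the proposition is large enough. With $Z$ standard normal and independent of $r$, it also gives

$$\int(z-v)^2dQ_u=\frac{\mathbb E[(hZ-r)^2f(v-r+hZ)e^{-vr/h^2}]}{\mathbb E[f(v-r+hZ)e^{-vr/h^2}]}.$$

By (5), the numerator is at most $C(h^2+1/d_x)\le Ch^2$. For a suitable $C$, the event $\{|r|\le C/\sqrt{d_x},\ |hZ-r|\le1\}$ has probability at least $c$, and the integrand in the denominator is at least $c$ on it.

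So $Q_u$ has mean $\bar z=v+O(h)$ and variance at most $Ch^2$. Taylor's formula at $\bar z$ gives $|\int H\,dQ_u-H(\bar z)|\le Ch^2$. As $v$ runs through $[-1,1]$, the mean $\bar z$ covers $[-1+Ch,1-Ch]$ by continuity. Now use eq. (4). □

### A.5. Proof of Proposition 3

Put $z=(\xi-t)/h$, $e_U=r_U/h$ and $e_V=r_V/h$. Multiplying a weight by a constant does not affect weighted means, so we may take

$$w=\exp\{j\kappa(\lambda_Uz+e_U)-(z+e_V)^2/2\}.$$

Since $h\ge d_x^{-1/2}$, eq. (5) bounds $\mathbb Ee^{c_0|e_U|}$ and $\mathbb Ee^{c_0|e_V|}$. Choose $\kappa=c_0/(8JM)$.

Let $F\in\{Y,X_{(0)},\dots,X_{(m)}\}$ and $i\in\{1,2,4\}$. Then $\mathbb E[|F|^i\,|\,z,e_U,e_V]\le C(1+|z|)^C$, and $z$ has density at most $Mh$. Integrating over $z$ first, with the substitution $z'=z+e_V$, gives

$$\mathbb E|Fw|^i\le Ch\,\mathbb E\big[(1+|e_V|)^Ce^{c_0(|e_U|+|e_V|)/2}\big]\le Ch.\tag{6}$$

Define

$$\theta(z)=e^{\kappa\lambda_Uz},\qquad\nu(dz)=f(t+hz)\,\mathbb E\big[e^{-(z+e_V)^2/2}\big]\,dz.$$

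By Jensen's inequality, the density of $\nu$ lies between $c$ and $M$ on $[-1,1]$, and $\mathbb Ee^{j\kappa e_U}\ge1$. Since $\mathbb Ew=h\,\mathbb E[e^{j\kappa e_U}]\int\theta^jd\nu$, eq. (6) yields

$$\mathbb Ew\ge ch,\qquad\int\theta^jd\nu\le C.\tag{7}$$

Apply (F5) to $Fw-\mathbb E[Fw]$ with $y=A'nh\tau_h$. There are at most $C/h$ pairs $(F,w)$ at bandwidth $h$. The probability that some sample mean of $Fw$ differs from its expectation by more than $A'h\tau_h$ is therefore at most

$$\sum_h\frac Ch\left\{\frac1{A'^4nh}+(h/e)^{cA'^2}\right\}.$$

The sum is over dyadic $h\in[n^{-1/2},1]$, so it is below $\alpha$ for a large constant $A'$. Also $\max_h\tau_h\to0$. By (6) and (7), taking ratios gives the claim for $n\ge n_0$. □

### A.6. Proof of Lemma 1

*Step 1: a weighted bound on $|D|$.* Put $N=k+m+1$, so that $S_0(D)\le N$. By continuity there are at most $N$ distinct points $z_i$ such that $D\Pi$ does not change sign on $I$, where

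$$\Pi(z)=\prod_i\frac{\theta(z)-\theta(z_i)}{1+|\theta(z_i)|}.$$

As a polynomial in $\theta$, the function $\Pi$ has coefficients whose absolute values sum to at most one. Hence

$$\int|D\Pi|\,d\nu\le\omega.\tag{8}$$

Write $\Pi=\Pi_1\Pi_2$, where $\Pi_1$ contains the factors with $|z_i|\le2$. On $[-1,1]$, each factor of $\Pi_1$ has modulus at least $c|z-z_i|$, and $|\Pi_2|\ge c$.

*Step 2: smooth test functions.* Let $\phi$ be supported in $[-1/2,1/2]$, with derivatives up to order $N$ bounded by a constant. We claim that

$$\Big|\int D\phi\,d\nu\Big|\le C\omega.\tag{9}$$

Write $\phi=\Pi_2\cdot F(\theta)$, where $F$ has compact support and bounded derivatives up to order $N$ on $\mathbb R$. Let $L$ be the Lagrange interpolant of $F$ at the points $\theta(z_i)$ with $|z_i|\le2$, and $L=0$ if there are none.

By Newton's formula, $L$ has bounded coefficients. The interpolation remainder gives $|F(\theta)-L(\theta)|\le C|\Pi_1|$ everywhere, so $|\phi-\Pi_2L(\theta)|\le C|\Pi|$. Moreover, $\Pi_2L(\theta)$ is a polynomial in $\theta$ of degree at most $N$ with bounded coefficients. The moment bounds and (8) give (9).

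*Step 3: few large oscillations.* Fix $m+1$ disjoint closed intervals of positive length in each of $[-1,-1/2)$ and $(1/2,1]$. In each of them, $|\Pi|\ge c$ on at least half of the length. By (8), each contains a point where $|D|\le C\omega$. Call these points anchors.

Let $T_0$ be a large constant times $\omega$. Suppose $D$ has alternating signs and modulus above $T_0$ at $j\ge1$ increasing points of $[-1/2,1/2]$. List these points and the anchors as $p_0<p_1<\cdots$, and let $v^{(i)}$ be the sequence of divided differences of order $i$. For $i\le m$, its first and last entries involve only anchors, so their moduli are at most $C_1\omega$ for some constant $C_1$.

Define $T_{i+1}=(T_i-C_1\omega)/(2i+2)$, and take $T_0$ so large that $T_i\ge C_1\omega$ for all $i\le m$. We show by induction that, for $i\le m+1$, the sequence $v^{(i)}$ has $j+i$ alternating entries of modulus above $T_i$. This holds for $i=0$.

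Assume it for some $i\le m$. Moving from the first entry of $v^{(i)}$, through these $j+i$ entries, to the last entry gives $j+i+1$ alternating increments of modulus above $T_i-C_1\omega$. Now

$$v^{(i)}_{l+1}-v^{(i)}_l=(p_{l+i+1}-p_l)\,v^{(i+1)}_l,\qquad\sum_l(p_{l+i+1}-p_l)\le2i+2.$$

So the block of indices making up each increment contains an entry of $v^{(i+1)}$ with the sign of that increment and modulus above $T_{i+1}$. This completes the induction.

At $i=m+1$ we obtain $j+m\le S_{m+1}(D)\le k$. If $k\le m$, this is impossible. Then $|D|\le T_0$ on $[-1/2,1/2]$, which proves Statement (1).

*Step 4: the case $q=k-m\ge1$.* By Step 3, $\tilde D=\operatorname{sign}(D)(|D|-T_0)_+$ changes sign at most $q-1$ times on $[-1/2,1/2]$. Choose a polynomial $Q$ of degree at most $q-1$, with leading coefficient $\pm1$ and all roots in that interval, such that $\tilde DQ\ge0$ there.

Fix a smooth $\chi\ge0$ that is supported in $[-1/2,1/2]$ and equals one on $[-1/4,1/4]$. Since $|D-\tilde D|\le T_0$, eq. (9) with $\phi=\chi Q$ gives $\int\chi|\tilde DQ|\,d\nu\le C\omega$. Hence

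$$\int_{-1/4}^{1/4}|DQ|\,dz\le C\omega.$$

Let $I_0\subseteq[-1/4,1/4]$ be an interval of length $\delta/2$. It contains an interval $I_1$ of length $c\delta$ at distance at least $c\delta$ from every root of $Q$. The average of $|D|$ over $I_1$ is then at most $C\omega\delta^{-q}$.

Let $P$ be the approximating polynomial on $I_0$. Equivalence of norms on polynomials of bounded degree gives

$$\sup_{I_0}|P|\le\frac{C}{|I_1|}\int_{I_1}|P|\le C(\omega\delta^{-q}+B\delta^s).$$

The same bound holds for $\sup_{I_0}|D|$, which proves Statement (2). □

### A.7. Proof of Theorem 2

Put $\sigma=d_x^{-1/2}$ and $b=\max\{\sigma,(\log n/n)^{1/(2s+1)}\}$. Then $\tau_b\le Cb^s$, and $\tau_b\asymp b^s$ if $b>\sigma$. For $q\ge1$, the function $h^{2q-1}\log(e/h)$ increases on $(0,1]$, so

$$\rho_{n,d_x}\asymp(\tau_bb^q)^{s/(s+q)}.\tag{10}$$

*Upper bound.* Let $P_i(\xi)=\mathbb E[X_{(i)}|\xi]$. This polynomial has degree $i$, bounded coefficients and leading coefficient at least $M^{-i}$. By independence, $\mathbb E_wX_{(i)}=\mathbb E_wP_i(\xi)$. We work on the event of Proposition 3.

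Under the null hypothesis, $H=\sum\gamma_iP_i$ with $|\gamma_i|\le A_0$, so (2) holds.

Conversely, suppose (2) holds for some $\gamma$, and put $D=H-\sum\gamma_iP_i$. Then $|\mathbb E_wD(\xi)|\le C\tau_h$ for all $w\in\mathcal W$. In the notation of Section A.5, eq. (7) gives

$$\Big|\int D(t+hz)\,\theta(z)^j\,\nu(dz)\Big|\le C\tau_h,\qquad j=0,\dots,J.$$

Lemma 1 applies to $z\mapsto D(t+hz)$ with $\omega=C\tau_h$ and $B=Ch^s$. For each $h$, the intervals $[t-h/4,t+h/4]$ cover $[-1,1]$.

If $k\le m$, take $h=1$ to get $\Delta(H)\le Cn^{-1/2}$. If $k>m$, take the smallest dyadic $h\ge b$ and $\delta=\min\{1,(\tau_h/h^s)^{1/(s+q)}\}$. By (10), $\Delta(H)\le C\rho_{n,d_x}$. Hence the test rejects with probability at least $1-\alpha$ whenever $\Delta(H)$ exceeds this bound.

*Lower bound.* Take $x_i=\xi+\varepsilon_i$ with standard normal errors. Let $Y\in\{-1,1\}$ have conditional mean $H(\xi)$ given $(\xi,x)$, and use the null function $H=0$. Below, $a>0$ is a small constant.

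If $k\le m$, let $\xi$ be uniform on $[-2,2]$ and $H(z)=an^{-1/2}z^{m+1}$. Then $\Delta(H)\ge can^{-1/2}$. Even with $\xi$ observed,

$$\chi^2=\{1+\mathbb EH(\xi)^2\}^n-1\le e^{Ca^2}-1,$$

and (F6) applies.

Now let $k>m$ and $f(z)=\min(1,e^{2-|z|})/6$. Fix an integer $N>k+s+1$, and put $\psi(z)=(1-z^2)_+^N$. Define

$$\delta=b\min\{1,(\tau_b/b^s)^{1/(s+q)}\},\qquad H_t(z)=a\delta^s\psi^{(q-1)}\Big(\frac{z-t}\delta\Big),\quad|t|\le\tfrac12.\tag{11}$$

The function $\psi^{(k)}$ is $(1-z^2)_+^{N-k}$ times a polynomial of degree $k$. Hence $S_{m+1}(H_t)\le k$ by (F4). For small $a$, Assumption 3 holds and $|H_t|\le1$. Rescaling $[t-\delta/2,t+\delta/2]$ and using (10) gives $\Delta(H_t)\ge ca\delta^s\ge ca\rho_{n,d_x}$.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and put $f_\sigma=f*\varphi_\sigma$ and $g_t=(H_t*\varphi_\sigma)/6$. The likelihood ratio for one person is $1+Yg_t(\bar x)/f_\sigma(\bar x)$, where $\bar x$ is the mean of all indicators. We have $f_\sigma(v)\ge ce^{-|v|}$, and we claim that

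$$|g_t(v)|\le Ca\tau_b\exp\{-(v-t)^2/(8b^2)\}.\tag{12}$$

If $b=\sigma$, integrate by parts $q-1$ times and use $|\varphi_1^{(q-1)}(v)|\le Ce^{-v^2/4}$ and $\delta\le b$. This gives (12) with $\delta^s(\delta/b)^q\le\tau_b$ in place of $\tau_b$. If $b>\sigma$, then $|g_t(v)|\le Ca\delta^s\,\mathbb P(|v-t-\sigma Z|\le b)$ for standard normal $Z$, and $\delta^s\le b^s\le C\tau_b$. This gives (12) as well.

It follows that $\Gamma(t,t')=\int g_tg_{t'}/f_\sigma$ satisfies

$$n|\Gamma(t,t')|\le\Lambda\,e^{-(t-t')^2/(16b^2)},\qquad\Lambda=Ca^2\log(e/b).$$

Mix the alternatives over $t$ uniform on $[-1/2,1/2]$, and let $t'$ be an independent copy of $t$. Since $e^{\Lambda y}\le1+(e^\Lambda-1)y$ for $0\le y\le1$,

$$\chi^2=\mathbb E\{1+\Gamma(t,t')\}^n-1\le Cb\,\{(e/b)^{Ca^2}-1\}.$$

This tends to zero as $a\to0$, uniformly in $b\in(0,1]$. Now (F6) completes the proof. □

### A.8. Proof of Theorem 3

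*Upper bound in Statement (1).* Use the regressors $R_i=x_1\cdots x_i$ for $0\le i\le m$, and the instruments $Z_j=x_{m+1}\cdots x_{m+j}$ for $0\le j\le k+m+1$. This requires $k+2m+1$ indicators.

Their conditional means $P_i(\xi)$ and $Q_j(\xi)$ are polynomials of degrees $i$ and $j$, with bounded coefficients and leading coefficients bounded away from zero. The changes of basis to and from monomials are therefore bounded. By conditional independence,

$$\mathbb E\Big[\Big(Y-\sum_i\gamma_iR_i\Big)Z_j\Big]=\mathbb E[D(\xi)Q_j(\xi)],\qquad D=H-\sum_i\gamma_iP_i.\tag{13}$$

Retain the null hypothesis if, for some $\gamma\in[-A_0,A_0]^{m+1}$, all sample versions of the left side have modulus at most $An^{-1/2}$. By Chebyshev's inequality, with probability at least $1-\alpha$, the sample means of all $YZ_j$ and $R_iZ_j$ are within $Cn^{-1/2}$ of their expectations.

On this event, a true null hypothesis is retained if $A_0$ and $A$ are large. On the same event, retention implies $|\mathbb E[D(\xi)(\xi-t)^j]|\le Cn^{-1/2}$ for $|t|\le1$ and $j\le k+m+1$. Apply Lemma 1 to $D(t+\cdot)$ with $\theta(z)=z$, taking $\delta=n^{-1/\{2(s+q)\}}$ if $k>m$. This gives $\Delta(H)\le C\rho_n$.

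*Lower bound in Statement (1).* Let $\xi$ be uniform on $[-2,2]$. Given $\xi$, let the $x_i$ and $Y$ be independent and $\pm1$-valued, with means $\xi/4$ and $H(\xi)$. The conditional probability $\pi_x(\xi)$ of a response pattern $x$ is a polynomial of degree $d_x$, and is at least $4^{-d_x}$.

The case $k\le m$ is as in Section A.7. For $k>m$, use the function in eq. (11) with $t=0$ and $\delta=n^{-1/\{2(s+q)\}}$. Integration by parts gives $|\int H\pi_x|\le Ca\delta^{s+q}=Can^{-1/2}$. Hence $\chi^2\le e^{Ca^2}-1$, and (F6) applies.

*Statement (2).* Keep this response model and put $d=k+2m\ge d_x$. The distribution of $(x,Y)$ is determined by $\int Qf$ and $\int QHf$ for $Q$ in $\mathcal P_d$, the polynomials of degree at most $d$. All integrals are over $[-2,2]$.

Let $P(z)=a_0z^m$ with $a_0>0$ small, and let $L$ be the Legendre polynomial of degree $k+m+1$ for $[-2,2]$. Define a linear functional to be zero on $\mathcal P_d$ and to send $PQ$ to $\int LQ$ for $Q\in\mathcal P_d$. These prescriptions are compatible: if $PQ\in\mathcal P_d$, then $\deg Q\le k+m$ and $\int LQ=0$. Representing the functional in $L^2[-2,2]$ gives a polynomial $\phi$ with

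$$\int\phi Q=0,\qquad\int\phi PQ=\int LQ\qquad\text{for all }Q\in\mathcal P_d.$$

The two models $(f,H)=((1+a\phi)/4,\ P)$ and $(f,H)=(1/4,\ P+aL)$ therefore give the same observed distribution. For small $a>0$, both satisfy the assumptions, because $L^{(m+1)}$ has degree $k$. The first is a null model, and the second has $\Delta(H)>0$. □

### A.9. Proof of Theorem 4

Let $D$ be $H$ minus any polynomial of total degree at most $m$. Write $D=R+\sum_lD_l(\xi_l)$, where the polynomial $R$ contains only monomials involving at least two coordinates. Shift constants so that zero is a median of $D_l$ under Lebesgue measure on $[-2,2]$ for each $l\ge2$. We have $S_{m+1}(D_l)\le k$.

Choose polynomials $\Pi_l$ of degree at most $k+m+1$, with leading coefficient $\pm1$ and all roots in $[-2,2]$, such that $D_l\Pi_l\ge0$. With $\|R\|$ the largest absolute coefficient of $R$, put

$$\mathcal N(D)=\|R\|+\sum_l\int_{-2}^2D_l\Pi_l.$$

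Let $\omega_J(D)$ be the maximum of $|\mathbb E[D(\xi)\prod_l\xi_l^{j_l}]|$ over $0\le j_l\le J$.

*Step 1: there is a $J$, depending only on $m,k,M,d_\xi$, with $\mathcal N(D)\le J\omega_J(D)$.* We prove this for all continuous $D_l$ with $S_{m+1}(D_l)\le k$. If it fails, rescaling gives a sequence of pairs $(D,f)$ with $\mathcal N(D)=1$ along which every fixed moment tends to zero.

Each $D_l$ has at most $k+m$ turning points. Pass to a subsequence along which these points, $\Pi_l$ and $R$ converge, and $f$ converges weak-* in $L^\infty$ to some $f^*\ge1/M$. Let $F_l$ be the finite set consisting of $\pm2$ and the limits of the turning points and of the roots of $\Pi_l$.

On compact intervals avoiding $F_l$, the function $D_l$ is eventually monotone, with bounded $L^1$ norm. It is therefore locally uniformly bounded off $F_l$. By Helly's selection theorem, we may assume that it converges pointwise there, to $D_l^*$ say. Let $R^*$ be the limit of $R$.

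The signed measures with densities $Df\prod_l\Pi_l^2$ have bounded total variation, and all their moments tend to zero. By the Weierstrass theorem they converge weakly to zero. Testing against continuous functions supported away from the hyperplanes $\xi_l\in F_l$ gives $R^*+\sum_lD_l^*=0$ almost everywhere. Since $R^*$ has only mixed monomials, $R^*=0$ and each $D_l^*$ is constant almost everywhere. The median condition makes all these constants zero.

Put $\Omega_l(z)=\prod_{a\in F_l}(z-a)^2$. The functions $D_l\Pi_l$ have integral at most one and tend to zero in $L^1$ away from $F_l$. Hence $\int D_l\Pi_l\Omega_l\to0$.

The polynomials $\phi=\Pi_1(\xi_1)\prod_{l\ge2}(\Pi_l^2\Omega_l)(\xi_l)$ have bounded degrees and coefficients, so $\mathbb E[D\phi]\to0$. The contributions of $R$ and of $D_l$ for $l\ge2$ tend to zero, while $\mathbb E[D_1\phi]\ge c\int D_1\Pi_1$. Thus $\int D_1\Pi_1\to0$. The same argument applies to every coordinate, contradicting $\mathcal N(D)=1$.

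*Step 2: upper bound.* Increase $J$ to at least $2(k+m+1)$. Let $\nu_1$ be the first marginal of the measure with density $f\prod_{l\ge2}\Pi_l^2$. Its density on $[-2,2]$ lies between two positive constants. Testing $D$ against $(\xi_1-t)^j\prod_{l\ge2}\Pi_l^2$ gives, for $|t|\le1$ and $j\le k+m+1$,

$$\Big|\int D_1(z)(z-t)^j\,d\nu_1\Big|\le C\{\omega_J(D)+\mathcal N(D)\}\le C\omega_J(D).$$

The same holds for each coordinate, and $\|R\|\le J\omega_J(D)$. By Lemma 1, $\omega_J(D)\le Cn^{-1/2}$ therefore implies $\Delta(H)\le C\rho_n$.

Now use the test of Section A.8, writing $x_{l,i}$ for the indicators of $\xi_l$. The regressors are $\prod_l(x_{l,1}\cdots x_{l,i_l})$ with $\sum_li_l\le m$, and the instruments are $\prod_lx_{l,m+1}^{j_l}$ with $j_l\le J$.

By independence, $\mathbb E[x_{l,m+1}^j|\xi]$ is a polynomial in $\xi_l$ of degree $j$, with bounded coefficients and leading coefficient at least $M^{-j}$. So eq. (13) holds, again with bounded changes of basis. Chebyshev's inequality gives the upper bound as before.

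*Step 3: lower bound.* Take $\xi$ uniform on the cube, zero intercepts, unit loadings, standard normal errors and binary $Y$. Let $H$ depend on $\xi_1$ only, so that the other blocks of indicators carry no information. The case $k\le m$ is as in Section A.7.

For $k>m$, use eq. (11) with $t=0$ and $\delta=n^{-1/\{2(s+q)\}}$. Let $\sigma^2$ be the fixed error variance of the mean of the first block, and put $E(v)=\exp\{-(|v|-1)_+^2/(2\sigma^2)\}$. That mean has density at least $cE(v)$. Integration by parts gives

$$|H*\varphi_\sigma(v)|\le Can^{-1/2}(1+|v|)^qE(v).$$

Hence $\chi^2\le e^{Ca^2}-1$, and (F6) completes the proof. □
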